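# On the Swapping Algorithm Beyond the Complete Graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Madras and Zheng proved that the swapping algorithm (parallel tempering) mixes rapidly for the Ising model on the complete graph. We determine how far the degree can be lowered, for the zero-field ferromagnet with single-spin updates. On every $d$-regular graph with $n$ vertices, with enough equally spaced inverse temperatures, the relaxation time is at most $e^{O(n/d)}$ times a polynomial in $n$ and the number of temperatures. At each fixed subcritical temperature in the mean-field scaling, and for $d\ge\sqrt n$, some connected $d$-regular graph needs time $e^{\Omega(n/d)}$ however the other temperatures are chosen. In this range, rapid mixing on all $d$-regular graphs therefore holds exactly when $d=\Omega(n/\log n)$. Over all graphs on $n$ vertices with a fixed coupling per edge, the worst relaxation time with well-chosen temperatures is $\exp(\Theta(n^{2/3}))$.

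**Keywords:** Markov chain Monte Carlo; spectral gap; parallel tempering; Ising model; regular graphs; random-cluster model

## 1. INTRODUCTION

A local Markov chain for a low-temperature spin system can stay in one phase for an exponentially long time. The swapping algorithm of Geyer [8] tries to avoid this by running copies of the system at many temperatures and letting them trade places. Madras and Zheng [15] proved that it succeeds for the Ising model on the complete graph at every temperature, and they expressed the hope that it is efficient more widely. We ask how much of the complete graph is needed.

Let $G=(V,E)$ be a simple graph with $n$ vertices and at least one edge. The Ising model on $\mathcal A=\{-1,+1\}^V$ is

$$h_\beta(\sigma)=\frac{e^{\beta U(\sigma)}}{Z(\beta)},\qquad U(\sigma)=\#\{uv\in E:\sigma_u=\sigma_v\},\qquad \beta\ge0 .$$

We wish to sample at $\beta=\beta^*$. Two examples will guide us.

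**Example A (Regular graphs).** *Let $G$ be $d$-regular and let $\beta^*=2b/d$ with $b$ fixed. The mean-field critical point is $b=1$. For $d=n-1$ this is the model of* [15]*, up to a factor $1+O(1/n)$ in the parameter.*

**Example B (A chain of cliques).** *Place about $n/d$ copies of $K_{d+1}$ in a row. Join consecutive copies by about $1/\beta^*$ switchings, where a switching replaces two edges $uv$ and $u'v'$ by $uu'$ and $vv'$. The resulting graph is $d$-regular.*

In Example B the sign of each clique freezes before $\beta$ reaches $\beta^*$. The equilibrium fraction of neighbouring cliques with equal signs goes on increasing after that, and frozen configurations cannot follow it. This creates a bottleneck whose depth is proportional to the number of cliques.

Our main result is that no regular graph is worse: the relaxation time is always at most $e^{O(n/d)}$, up to a polynomial factor. No expansion or symmetry is assumed. There is no logarithm in the exponent, so the threshold for rapid mixing is located at $d\asymp n/\log n$ up to a constant.

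We also show that for fixed $\beta^*$ the worst relaxation time over all graphs is $\exp(\Theta(n^{2/3}))$, compared with $\exp(\Theta(n^2))$ for the Metropolis chain alone. These lower bounds are specific to the algorithm. The ferromagnetic model is tractable on every graph (Jerrum and Sinclair [10]), and the Swendsen–Wang chain, with which [15] compares swapping, always mixes in polynomial time (Guo and Jerrum [9]).

The analysis of [15] has been extended to other mean-field models by Bhatnagar and Randall [2], Löwe and Vermet [14], and Ebbers et al. [5]. Slow mixing at first-order transitions is proved in [2, 5], and general conditions for slow mixing are given by Woodard, Schmidler, and Huber [19]. The general lower bounds on the gap in [18] and in Lee and Shen [12] require a partition into sets on which the local chains mix well. We need no such partition. The bound of Rudzis [17] does not need one either, but its exponent grows with the energy, and its application to spin systems uses a modified family of distributions. Koehler, Lee, and Risteski [11] sample approximately low-rank Ising models by a different tempering algorithm. We know of no earlier degree threshold for the swapping algorithm, and of no subexponential bound for it that is valid on all graphs.

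Our method is to bound the gap in terms of one quantity $\Gamma$, which measures how far $U$ can stay above its equilibrium value while the system is heated. Section 2 states the results and Section 3 collects some lemmas. Section 4 reduces the upper bounds on relaxation time to estimates of $\Gamma$, which are proved in Sections 5 and 6. Section 7 treats Example B.

## 2. THE SWAPPING CHAIN AND THE MAIN RESULTS

For a kernel $P$ that is reversible with respect to $\pi$, write $\mathcal E_P(f)=(f,(I-P)f)_\pi$ and

$$\mathrm{Gap}(P)=\inf\{\mathcal E_P(f)/\mathrm{Var}_\pi(f):\mathrm{Var}_\pi(f)\neq0\}.$$

The *relaxation time* is $1/\mathrm{Gap}(P)$. Let $\sigma^v$ be $\sigma$ with the spin at $v$ reversed. The Metropolis chain $T_\beta$ moves from $\sigma$ to $\sigma^v$ with probability $n^{-1}\min\{1,h_\beta(\sigma^v)/h_\beta(\sigma)\}$.

A *ladder* is a list $\beta_0,\dots,\beta_N$ of nonnegative numbers that contains $\beta^*$. Write $h_i=h_{\beta_i}$, $T_i=T_{\beta_i}$, and $\psi=h_0\otimes\dots\otimes h_N$. As in [15], we use two kernels on $\mathcal A^{N+1}$, each of which does nothing with probability $1/2$. Otherwise:

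- $\tilde P$ chooses $i\in\{0,\dots,N\}$ uniformly and updates $x_i$ by $T_i$.
- $Q$ chooses $i\in\{0,\dots,N-1\}$ uniformly and proposes to exchange $x_i$ and $x_{i+1}$, accepting by the Metropolis rule for $\psi$.

The swapping chain is $Q\tilde PQ$. We call the ladder *standard* if

$$\beta_i=i\beta^*/N\qquad\text{and}\qquad N\ge\beta^*|E|>0. \tag{1}$$

In Example A this says $N\ge bn$, so $N$ can be proportional to $n$ as in [15]. With a standard ladder, every proposed exchange is accepted with probability at least $1/e$.

Below, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless we say otherwise.

**Theorem 1.** *For every $d$-regular graph on $n$ vertices, every $\beta^*>0$, and every standard ladder,*
$$\mathrm{Gap}(Q\tilde PQ)\ge n^{-7}N^{-10}e^{-Cn/d}.$$

**Theorem 2.** *For every graph on $n$ vertices, every $\beta^*>0$, and every standard ladder,*
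$$\mathrm{Gap}(Q\tilde PQ)\ge N^{-10}\exp\big(-C(1+\beta^*)n^{2/3}\big).$$

**Theorem 3.** *Fix $b_0>1$ and $L>0$. Let $3\le d<n$ with $nd$ even, and let $2b_0/d\le\beta^*\le L$. There is a connected $d$-regular graph on $n$ vertices such that, for every ladder,*
$$\mathrm{Gap}(Q\tilde PQ)\le C\exp\big(-c\min\{n/d,\ \beta^*d^2\}\big),$$
*where $c$ and $C$ depend only on $b_0$ and $L$. The bound persists if $Q$ is replaced by any $\psi$-reversible kernel that only permutes the copies.*

**Corollary 4.** *Use the standard ladder with $N=\lceil\beta^*|E|\rceil$, and let $n$ be large.*

(a) *Fix $b>1$. Let $\sqrt n\le d<n$ with $nd$ even, and let $\beta^*=2b/d$. The largest relaxation time among $d$-regular graphs on $n$ vertices lies between $ce^{cn/d}$ and $n^{17}e^{Cn/d}$. It is polynomially bounded if and only if $d=\Omega(n/\log n)$.*

(b) *Fix $\beta^*>0$. The largest relaxation time among all graphs on $n$ vertices lies between $\exp(cn^{2/3})$ and $\exp(Cn^{2/3})$.*

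*The constants depend on $b$ in* (a) *and on $\beta^*$ in* (b)*. Both lower bounds hold for every other ladder as well.*

Part (a) follows from Theorems 1 and 3. For (b), use Theorem 2, and Theorem 3 with an even $d\asymp n^{1/3}$. We have not optimized the polynomial factors, and on the complete graph ours is larger than that of [15].

## 3. SOME PRELIMINARY LEMMAS

We abbreviate $\mathcal E=\mathcal E_{Q\tilde PQ}$.

**Lemma 5.** *We have $\mathcal E_Q\le\mathcal E$ and $\mathcal E_{\tilde P}\le2\mathcal E$.*

*Proof.* Both $Q$ and $\tilde P$ have spectrum in $[0,1]$. Hence
$$\mathcal E(f)=\|f\|^2-\|Qf\|^2+\mathcal E_{\tilde P}(Qf)\ge\mathcal E_Q(f)+\mathcal E_{\tilde P}(Qf).$$
Also $\mathcal E_{\tilde P}(f)\le2\mathcal E_{\tilde P}(Qf)+2\|f-Qf\|^2$, and $\|f-Qf\|^2\le\mathcal E_Q(f)$. ∎

For a probability distribution $\nu=gh_\beta$ on $\mathcal A$, define its *defect* by

$$D_\beta(\nu)=\sum_{\sigma\in\mathcal A}\sum_{v\in V}\min\{h_\beta(\sigma),h_\beta(\sigma^v)\}\,|g(\sigma)-g(\sigma^v)|.$$

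A distribution with small defect looks stationary to the local chain, although it may be far from $h_\beta$. This notion and the next two lemmas are variants of those of Liu et al. [13] on locally stationary distributions.

**Lemma 6.** *Let $R=t^{-1}\int_0^te^{-s(I-T_\beta)}\,ds$. Then $R$ has positive entries, is reversible for $h_\beta$, and satisfies $2\mathcal E_R\le t\,\mathcal E_{T_\beta}$. For every $x\in\mathcal A$,*
$$D_\beta(R(x,\cdot))\le n\sqrt{2(n+\beta|E|)/t}.$$

*Proof.* The first assertions follow from irreducibility and the spectral theorem. Let $\nu_s=g_sh_\beta$ be the law at time $s$ of the continuous-time chain started at $x$. Its relative entropy is initially at most $n+\beta|E|$, and it decreases at rate
$$\frac1{2n}\sum_{\sigma,v}\min\{h_\beta(\sigma),h_\beta(\sigma^v)\}\,(g_s(\sigma)-g_s(\sigma^v))\log\frac{g_s(\sigma)}{g_s(\sigma^v)}.$$
By the inequality $(p-q)\log(p/q)\ge2(p-q)^2/(p+q)$ and Cauchy–Schwarz, this rate is at least $D_\beta(\nu_s)^2/(2n^2)$. Integrate over $s$ and use the convexity of $D_\beta^2$. ∎

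**Lemma 7.** *Let $\Pi_v$ be conditional expectation under $h_\beta$ given all spins except $\sigma_v$. For every function $F$,*
$$|\nu(F)-\nu(\Pi_vF)|\le D_\beta(\nu)\max|F|.$$

*Proof.* The difference is the sum, over unordered pairs $\{\sigma,\sigma^v\}$, of
$$\frac{h_\beta(\sigma)h_\beta(\sigma^v)}{h_\beta(\sigma)+h_\beta(\sigma^v)}\,(g(\sigma)-g(\sigma^v))(F(\sigma)-F(\sigma^v)).$$
Each such pair is counted twice in $D_\beta(\nu)$. ∎

The random-cluster measure on subsets $\omega\subseteq E$ is $\phi(\omega)=(e^\beta-1)^{|\omega|}2^{k(\omega)}/Z(\beta)$, where $k(\omega)$ counts the components (clusters) of $(V,\omega)$. We write $\omega+e$ for $\omega\cup\{e\}$. Guo and Jerrum [9] bound the congestion of the lazy single-bond Metropolis chain for $\phi$, and hence its relaxation time, by $8|E|^2n^4$. We use this in the following form.

**Theorem 8 (Guo–Jerrum [9]).** *For every graph, every $\beta>0$, and every function $F$,*
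$$\mathrm{Var}_\phi(F)\le4|E|n^4\sum_{e\in E}\sum_{\omega\not\ni e}\min\{\phi(\omega),\phi(\omega+e)\}\,(F(\omega+e)-F(\omega))^2.$$

## 4. STRATEGY OF THE PROOF

Let $\bar U(\beta)=h_\beta(U)=(\log Z)'(\beta)$. For $0<\iota\le1$ define

$$U_\iota(\beta)=\max\{\nu(U):D_\beta(\nu)\le\iota\},\qquad\Gamma=\Gamma(\iota)=\int_0^{\beta^*}\big(U_\iota(\beta)-\bar U(\beta)\big)\,d\beta .$$

The integrand is nonnegative, since $h_\beta$ has defect zero. Metastable states in which $U$ is *below* its equilibrium value contribute nothing, however many of them there are.

**Proposition 9.** *For every graph, every standard ladder, and every $0<\iota\le1$,*
$$\mathrm{Gap}(Q\tilde PQ)^{-1}\le Cn^3N^{10}\iota^{-2}e^{4\Gamma(\iota)}.$$

The proof takes five steps. The path measures in Step Two are those of annealed importance sampling (Neal [16]). The three-exchange recursion in Step Four is due to Lee and Shen [12]. We split it at weighted medians, so that the losses form a geometric series.

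**Step One.** We first bound an exponential moment of $U$. Put
$$\delta=\beta^*/N,\qquad \zeta_l=\frac{Z(\beta_{l+1})}{Z(\beta_l)}\in[1,e],\qquad \varepsilon_l=\int_{\beta_l}^{\beta_{l+1}}(U_\iota-\bar U)\,d\beta .$$
Let $R_l$ be the kernel of Lemma 6 at $\beta_l$, with $t=2e^4n^2(n+N)\iota^{-2}$. Then $\nu=R_l(x,\cdot)$ has defect at most $e^{-2}\iota$.

For $\beta\in[\beta_l,\beta_{l+1}]$ let $\nu^\beta$ be proportional to $\nu e^{(\beta-\beta_l)U}$. By (1), $h_\beta/h_l\in[e^{-1},e]$. The density $\nu^\beta/h_\beta$ is $\nu/h_l$ times a constant that is at most $e$, so $D_\beta(\nu^\beta)\le\iota$. Since $\log\nu(e^{\delta U})=\int_{\beta_l}^{\beta_{l+1}}\nu^\beta(U)\,d\beta$, we obtain

$$(R_le^{\delta U})(x)\le e^{\varepsilon_l}\zeta_l\qquad\text{for every }x\in\mathcal A. \tag{2}$$

**Step Two.** A *thread* is a sequence $z=(z_0,\dots,z_N)$ of configurations. For $0\le k\le N$, define a probability distribution on threads by

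$$\mu_k(z)=h_k(z_k)\prod_{l<k}R_l(z_{l+1},z_l)\prod_{k\le l<N}R_l(z_l,z_{l+1}).$$

For $i<k$ put $\lambda_{ik}(z)=\min_{i\le l\le k}\mu_l(z)$ and $\varepsilon(i,k)=\sum_{i<l<k}\varepsilon_l$. We claim that

$$h_k(x)\le11\,e^{\varepsilon(i,k)}\sum_{z:\,z_k=x}\lambda_{ik}(z)\qquad\text{for every }x. \tag{3}$$

By reversibility, $\mu_l(z)/\mu_{l-1}(z)=e^{\delta U(z_l)}/\zeta_{l-1}$. So for $i\le j<k$,
$$\frac{\mu_k(z)}{\mu_j(z)}\le e^{1+\varepsilon(i,k)}Y_j,\qquad Y_j=\prod_{j<l<k}\frac{e^{\delta U(z_l)}}{e^{\varepsilon_l}\zeta_l}.$$
Under $\mu_k(\cdot\mid z_k=x)$, the sequence $Y_{k-1},Y_{k-2},\dots,Y_i$ is a nonnegative supermartingale starting at 1, by (2). With probability at least $1/2$ it never exceeds 2, and on that event $\mu_k\le2e^{1+\varepsilon(i,k)}\lambda_{ik}$. Since $4e<11$, this proves (3).

**Step Three.** Fix a function $f$ on $\mathcal A^{N+1}$. For a list of threads $z^0,\dots,z^N$, put $F(z^0,\dots,z^N)=f(z^0_0,\dots,z^N_N)$. Let $F^{ij}$ be $F$ with the threads in positions $i<j$ exchanged, and define

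$$S_{ij}=\sum_{z^0,\dots,z^N}\lambda_{ij}(z^i)\lambda_{ij}(z^j)\prod_{l\ne i,j}\mu_l(z^l)\;(F-F^{ij})^2 .$$

To bound $S_{i,i+1}$, write $y=z^i$ and $z=z^{i+1}$, and display only coordinates $i$ and $i+1$ of $f$. Then $F^{i,i+1}-F$ is the change in $f$ along
$$(y_i,z_{i+1})\to(y_{i+1},z_{i+1})\to(z_{i+1},y_{i+1})\to(z_i,y_{i+1}).$$
Bound the weight $\lambda_{i,i+1}(y)\lambda_{i,i+1}(z)$ by $\mu_i(y)\mu_{i+1}(z)$ for the first two moves, and by $\mu_i(z)\mu_{i+1}(y)$ for the third.

The first and third moves are then $R_i$-steps of coordinate $i$ under $\psi$. By Lemma 6, each has mean square increment at most $2t(N+1)\mathcal E_{\tilde P}(f)$. The second move exchanges two coordinates of a sample from $\psi$, so its mean square increment is at most $4eN\mathcal E_Q(f)$. Lemma 5 now gives

$$S_{i,i+1}\le CtN\,\mathcal E(f). \tag{4}$$

**Step Four.** Let $i<k<j$, and let $y,w,z$ be the threads in positions $i,k,j$. The difference $F-F^{ij}$ depends on $w$ only through $w_k$. By (3), we may replace $\mu_k(w)$ in $S_{ij}$ by $\lambda_{ik}(w)$, at the cost of a factor $11e^{\varepsilon(i,k)}$. Now use the three exchanges
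$$(y,w,z)\to(w,y,z)\to(w,z,y)\to(z,w,y).$$
The weight $\lambda_{ij}(y)\lambda_{ik}(w)\lambda_{ij}(z)$ is at most each of
$$\lambda_{ik}(y)\lambda_{ik}(w)\mu_j(z),\qquad\mu_i(w)\lambda_{kj}(y)\lambda_{kj}(z),\qquad\lambda_{ik}(w)\lambda_{ik}(z)\mu_j(y).$$
Therefore

$$S_{ij}\le33e^{\varepsilon(i,k)}(2S_{ik}+S_{kj})\le99e^{\varepsilon(i,k)}\max\{S_{ik},S_{kj}\}. \tag{5}$$

Give each index $0<l<N$ the mass $\varepsilon_l+(\Gamma+1)/N$. The total mass is at most $2\Gamma+1$. Choose $k$ in (5) so that each of the open intervals $(i,k)$ and $(k,j)$ has at most half the mass of $(i,j)$, and iterate.

After $r$ splits an interval has mass at most $(2\Gamma+1)2^{-r}$. Thus we reach adjacent indices within $\log_2(4N)$ splits, and the exponents $\varepsilon(i,k)$ met on the way sum to at most $2\Gamma+1$. By (4) and $99<2^7$,

$$S_{0k}\le CtN^8e^{2\Gamma}\,\mathcal E(f)\qquad(1\le k\le N). \tag{6}$$

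**Step Five.** Let $V_k$ be the $\psi$-average of the conditional variance of $f$ in coordinate $k$. Since $T_0$ is random walk on the hypercube, with gap $2/n$, we have $V_0\le CnN\mathcal E(f)$.

For $k\ge1$, display only positions $0$ and $k$ of $F$, and average the other threads under their laws $\mu_l$. Two applications of (3) give
$$2V_k\le121e^{2\Gamma}\sum_{w,y,z}\mu_0(w)\lambda_{0k}(y)\lambda_{0k}(z)\,(F(w,y)-F(w,z))^2 .$$
Follow the path $(w,y)\to(z,y)\to(y,z)\to(w,z)$. Because $\lambda_{0k}\le\min\{\mu_0,\mu_k\}$, the sum is at most $3(2V_0+S_{0k}+2V_0)$.

Finally, $\mathrm{Var}_\psi(f)\le\sum_kV_k$ because $\psi$ is a product measure. With (6), this gives $\mathrm{Var}_\psi(f)\le CtN^9e^{4\Gamma}\mathcal E(f)$. Since $t\le Cn^3N\iota^{-2}$, Proposition 9 follows. ∎

## 5. AN UPPER BOUND FOR Γ ON REGULAR GRAPHS

Theorem 1 follows from Proposition 9 and the next result.

**Proposition 10.** *On every $d$-regular graph, $\Gamma(d^{-2})\le Cn/d$ for all $\beta^*$.*

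We compare $U_\iota$ with its mean-field value. Identities such as (9) below are standard for the Gibbs measure itself; see Chatterjee [3], Basak and Mukherjee [1], and Deb and Mukherjee [4]. The difficulty is that the error in the mean-field value can be of order $1/(d|b-1|)$ per vertex, and integrating this would cost a factor $\log d$. We show that the leading errors on the two sides of $b=1$ cancel, even after maximizing over all distributions of small defect.

*Proof.* Since $Z(0)=2^n$ and $Z(\beta)\ge e^{\beta|E|}$,

$$\Gamma\le\int_0^\infty(|E|-\bar U)\,d\beta\le n\log2 . \tag{7}$$

So we may assume that $d$ exceeds any given absolute constant. Put $\iota=d^{-2}$.

**Notation.** Let $J$ be the adjacency matrix divided by $d$, and put
$$b=\beta d/2,\qquad y=J\sigma,\qquad t_u=\tanh(by_u),\qquad\xi=\sigma-t,\qquad H=\sigma\cdot y/n .$$
Then $U=|E|(1+H)/2$ and $\Pi_u\sigma_u=t_u$. Let $\bar H(b)=h_\beta(H)$, and let $H^*(b)$ be the maximum of $\nu(H)$ over distributions of defect at most $\iota$.

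Let $m=m(b)$ be the largest solution of $m=\tanh(bm)$. Integrating along the other axis gives
$$\int_0^\infty(1-m^2)\,db=2\int_0^1\operatorname{artanh}m\,dm=2\log2 ,$$
while (7) says that $\int_0^\infty(1-\bar H)\,db\le2\log2$. Hence

$$\Gamma\le\frac n2\int_0^\infty(H^*-\bar H)\,db\le\frac n2\int_0^\infty(H^*-m^2)\,db . \tag{8}$$

We must show that the last integral is at most $C/d$.

For $0\le a<1$ let
$$K_a=J(I-aJ)^{-1},\qquad\tau(a)=n^{-1}\operatorname{Tr}(K_aJ).$$
Every positive power of $J$ has entries in $[0,1/d]$. So $K_a$ is symmetric and nonnegative, with row sums $1/(1-a)$ and entries at most $1/(d(1-a))$. For the same reason,
$$0\le\tau(a)\le\frac1{d(1-a)},\qquad0\le\tau'(a)\le\frac1{d(1-a)^2}.$$

**Basic inequalities.** Fix $\nu$ with defect at most $\iota$. Write $\mathbb E$ for expectation under $\nu$, and $\langle F\rangle=n^{-1}\sum_u\mathbb EF_u$ for a random vector $F$. Functions of vectors act coordinatewise. Let $\partial_uF$ be half the difference between the values of $F$ at $\sigma_u=+1$ and at $\sigma_u=-1$. Since $\Pi_u(\xi_uF)=(1-t_u^2)\partial_uF$, Lemma 7 gives

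$$\big|\mathbb E[\xi_uF]-\mathbb E[(1-t_u^2)\partial_uF]\big|\le2\iota\max|F| . \tag{9}$$

Taking $F=y_u$ shows that $\mathbb EH\le\langle yt\rangle+2\iota$.

Let $\chi:[-1,1]\to[-1,1]$ be nondecreasing. Then
$$\chi(y)\cdot(I-J)t=\tfrac12\sum_{u,v}J_{uv}(\chi(y_u)-\chi(y_v))(t_u-t_v)\ge0,$$
so $\chi(y)\cdot(y-t)\le\chi(y)\cdot J\xi$. By (9),

$$\langle\chi(y)(y-t)\rangle\le\frac1n\sum_{u,v}J_{uv}\,\mathbb E[(1-t_u^2)\,\partial_u\chi(y_v)]+2\iota . \tag{10}$$

In particular, $\chi(y)=y$ gives

$$\langle y^2-yt\rangle\le\langle1-t^2\rangle/d+2\iota\le2/d . \tag{11}$$

We have $yt=W(y^2)$, where
$$W(z)=\sqrt z\tanh(b\sqrt z)=\sum_{j\ge1}\frac{2bz}{b^2z+(j-\frac12)^2\pi^2}.$$
Each term of this series is concave in $z$.

For $b>1$ put $\theta=b(1-m^2)\in(0,1)$ and $\alpha=1-\theta$. Fix an absolute constant $B\ge2$ such that $m^2\ge0.9$ and $\alpha\ge0.8$ for $b\ge B$. For $\frac12\le b\le B$, the series shows that $W''\le-c$ on $[0,1]$. From $b=\operatorname{artanh}(m)/m=1+m^2/3+O(m^4)$ we get

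$$\alpha\asymp m^2\asymp b-1,\qquad\theta=1-2(b-1)+O((b-1)^2)\qquad(1<b\le B). \tag{12}$$

For $b>1$ we have $W(m^2)=m^2$ and $W'(m^2)=1-\alpha/2$. Thus
$$\rho(z)=m^2+(1-\alpha/2)(z-m^2)-W(z)\ge0 .$$
With $X=\langle y^2\rangle-m^2$, the bound on $\mathbb EH$ and (11) give

$$\mathbb EH\le m^2+(1-\alpha/2)X+2\iota,\qquad\frac\alpha2X+\langle\rho(y^2)\rangle\le\frac{\langle1-t^2\rangle}d+2\iota\le\frac2d . \tag{13}$$

We now consider four ranges of $b$.

**Range 1: $0\le b\le1-d^{-1/2}$.** Since $|t_u|\le b|y_u|$, (11) gives $\langle y^2\rangle\le2/(d(1-b))$. Then (10) with $\chi(y)=y^3$ gives
$$(1-b)\langle y^4\rangle\le\frac3d\big\langle(|y|+2/d)^2\big\rangle+2\iota\le\frac C{d^2(1-b)} .$$
Because $\xi=(I-bJ)\sigma+(by-t)$,
$$\xi\cdot K_b\sigma=nH+(by-t)\cdot(I-bJ)^{-1}y .$$
The last term has absolute value at most $\sum_uy_u^4/(1-b)$, by $|by_u-t_u|\le|y_u|^3$ and Young's inequality. Apply (9) with $F=(K_b\sigma)_u$, and note that $\operatorname{Tr}K_b=nb\tau(b)$ because $\operatorname{Tr}J=0$. We obtain

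$$H^*(b)\le\tau(b)+Cd^{-2}(1-b)^{-3}. \tag{14}$$

The last term has integral $O(1/d)$ over this range.

**Range 2: $|b-1|\le d^{-1/2}$.** Here $W(z)\le bz-cz^2$, so (11) gives $c\langle y^2\rangle^2\le d^{-1/2}\langle y^2\rangle+2/d$. Hence $H^*\le Cd^{-1/2}$, and this range contributes at most $C/d$.

**Range 3: $b\ge B$.** If $|y_u|\le1/4$, then $\rho(y_u^2)\ge\alpha m^2/2-|y_u|\ge0.1$. Otherwise $1-t_u^2\le4e^{-b/2}$. So $\langle1-t^2\rangle\le4e^{-b/2}+10\langle\rho(y^2)\rangle$, and for $d\ge10$ the inequalities (13) give
$$H^*-m^2\le C(e^{-b/2}/d+d^{-2}).$$
Use this for $b\le d$, and use $H^*-m^2\le1-m^2\le4e^{-b}$ for $b>d$. This range also contributes at most $C/d$.

**Range 4: $1+d^{-1/2}\le b\le B$.** We shall prove

$$H^*(b)\le m^2-2\tau(\theta)+C\Delta,\qquad\Delta=\frac1{d\sqrt\alpha}+\frac1{d^{3/2}\alpha^2}. \tag{15}$$

By (12), $\alpha\ge cd^{-1/2}$ in this range, and $\Delta$ has integral $O(1/d)$ over it.

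If $X\le-4/(\alpha d)$, then (13) gives $\mathbb EH\le m^2-2/(\alpha d)+2\iota$. This suffices, since $\tau(\theta)\le1/(\alpha d)$. So suppose that $X>-4/(\alpha d)$. Then (13) and $\rho(z)\ge c(z-m^2)^2$ give

$$\mathbb EH\le m^2+X+C/d,\qquad\langle(y^2-m^2)^2\rangle\le C/d . \tag{16}$$

Thus the local fields tend to be near $m$ or $-m$. We measure their deviations by the odd function
$$\varphi(y)=(|y|-m)\,[y/m],$$
where $[\,\cdot\,]$ denotes truncation to $[-1,1]$. It is continuously differentiable, with $|\varphi'|\le1$ and $\varphi'(y)\ge1-2\big||y|-m\big|/m$. By (16), the bound (15) will follow from two claims:

$$X\le-2\langle\varphi(y)^2\rangle+C\Delta, \tag{17}$$

$$\langle\varphi(y)^2\rangle\ge\tau(\theta)-C\Delta . \tag{18}$$

*Proof of Eq. (17).* Let $\ell(r)=r-\tanh(br)$, and take $\chi(y)=[2y/m]$ in (10). Since $\ell\le0$ on $[0,m]$, we have $\chi(y)(y-t)\ge\ell(|y|)$.

Moreover $0\le\partial_u\chi(y_v)\le2J_{uv}/m$, and this derivative vanishes unless $|y_v|\le m/2+2/d\le3m/4$. By (16), the probability of that event, averaged over $v$, is at most $C/(d\alpha^2)$. Therefore
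$$\frac{2m}\alpha\langle\ell(|y|)\rangle\le\frac C{d^2\alpha^3}+\frac{4m\iota}\alpha\le C\Delta .$$

The function $W(z)/z$ has bounded second derivative on $[0,1]$. At $z=m^2$ its value is 1 and its derivative is $-\alpha/(2m^2)$. Since $\ell(r)=r(1-W(r^2)/r^2)$, for $0\le r\le1$ we get
$$\frac{2m}\alpha\ell(r)\ge\frac rm(r^2-m^2)-\frac Cm(r^2-m^2)^2 .$$
Finally,
$$\frac rm(r^2-m^2)=r^2-m^2+(r-m)^2\Big(1+\frac rm\Big)\ge r^2-m^2+2\varphi(r)^2 .$$
Put $r=|y_u|$ and average. The error term is at most $C/(md)\le C\Delta$ by (16), which proves (17).

*Proof of Eq. (18).* This is a bound of Cramér–Rao type. With $K=K_\theta$,

$$\|\varphi(y)\|^2\ge2\,\varphi(y)\cdot K\xi-\|K\xi\|^2 . \tag{19}$$

Let $a_u=\mathbb E|y_u^2-m^2|$. By (16), the average of the $a_u$ is at most $Cd^{-1/2}$. Hence $\langle t^2\rangle\le C\alpha$ and $\big\langle\big||y|-m\big|\big\rangle\le C/(m\sqrt d)$. The bounds on $\varphi'$ give
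$$(1-t_u^2)\,\partial_u\varphi(y_v)\ge J_{uv}\Big(1-t_u^2-\frac{2\big||y_v|-m\big|}m-\frac4{md}\Big).$$
Multiply by $K_{uv}$, which lies in $[0,1/(\alpha d)]$, then sum and use (9):
$$\frac1n\mathbb E[\varphi(y)\cdot K\xi]\ge\tau(\theta)-\frac C{\alpha d}\Big(\alpha+\frac1{\alpha\sqrt d}+\frac1{md}\Big)-\frac{2\iota}\alpha\ge\tau(\theta)-C\Delta .$$

Next, $\partial_ut_v=bJ_{uv}(1-t_v^2+O(1/d))$ and $|t_u^2-m^2|\le C|y_u^2-m^2|$. So (9) with $F=\xi_v$ gives
$$\mathbb E[\xi_u\xi_v]=(1-m^2)(I-\theta J)_{uv}+O\big((I+J)_{uv}(a_u+a_v+1/d)\big)+O(\iota).$$
The nonnegative matrix $K^2$ has row sums $\alpha^{-2}$ and entries at most $1/(\alpha^2d)$. Also $K^2(I-\theta J)=KJ$. Hence
$$\frac1n\mathbb E\|K\xi\|^2\le(1-m^2)\tau(\theta)+\frac C{\alpha^2d^{3/2}}\le\tau(\theta)+C\Delta .$$
Substituting the last two estimates into (19) proves (18).

**The cancellation.** Combining the four ranges,
$$\int_0^\infty(H^*-m^2)\,db\le\int_0^{1-d^{-1/2}}\tau(b)\,db-2\int_{1+d^{-1/2}}^B\tau(\theta(b))\,db+\frac Cd .$$
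For $1<b\le3/2$, (12) and the bound on $\tau'$ give $\tau(\theta(b))\ge\tau(3-2b)-C/d$. Since $\tau\ge0$, the subtracted term is at least $\int_0^{1-2d^{-1/2}}\tau(a)\,da-C/d$. What remains of the first integral is
$$\int_{1-2d^{-1/2}}^{1-d^{-1/2}}\tau(a)\,da\le\frac{\log2}d .$$
By (8), the proof is complete. ∎

## 6. AN UPPER BOUND FOR Γ ON ALL GRAPHS

Theorem 2 follows from Proposition 9 and the next result with $s=\lceil n^{1/3}\rceil$.

**Proposition 11.** *There is an absolute constant $C$ such that, for every graph and every integer $s\ge1$,*
$$\Gamma(\iota)\le2+n/s\qquad\text{when}\qquad\iota^{-1}=C(1+\beta^*)^2n^{s+15}\,2^{n/s}e^{\beta^*s^2}.$$

A distribution with so small a defect is nearly invariant under reversal of clusters of size less than $s$. The larger clusters raise $U$ the most when they are all aligned. We therefore compare with a measure that treats them as already connected to each other.

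*Proof.* The interval $\beta\le1/|E|$ contributes at most 1 to $\Gamma$. So fix $1/|E|\le\beta\le\beta^*$, and put $p=1-e^{-\beta}\ge1/(2|E|)$.

**A comparison measure.** Define
$$w(\omega)=\prod_{\text{clusters }S}2^{(|S|/s-1)_+}\in[1,2^{n/s}],\qquad\Lambda(\beta)=\phi(w),\qquad\tilde\phi=\phi w/\Lambda .$$
If $e$ joins two different clusters of sizes $xs$ and $x's$, then
$$\log_2\frac{w(\omega+e)}{w(\omega)}=(\min\{x,1\}+\min\{x',1\}-1)_+ .$$
This lies in $[0,1]$, is nondecreasing in $x$ and $x'$, and equals 1 when $x,x'\ge1$.

The odds $\tilde\phi(\omega+e)/\tilde\phi(\omega)$ equal $e^\beta-1$ if the ends of $e$ are connected in $\omega$. Otherwise they equal $(e^\beta-1)w(\omega+e)/(2w(\omega))$. So the conditional probability $q_e(\omega)$ under $\tilde\phi$ that $e$ is present is nondecreasing in $\omega$, and it lies in $[p/2,p]$.

Let $\mathcal L$ generate the chain that resamples each edge at rate 1 from this conditional law. By the usual monotone coupling, its semigroup preserves increasing functions. Theorem 8 and the bounds on $w$ show that its relaxation time $t_0$ is at most $8|E|n^42^{n/s}$. Also $\tilde\phi_{\min}\ge(p(1-p)/2)^{|E|}$.

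Let $\Phi(\omega)=|\omega|-\tilde\phi(|\cdot|)$ and $\Psi=\int_0^\infty e^{r\mathcal L}\Phi\,dr$. Then $\Psi$ is increasing and $-\mathcal L\Psi=\Phi$. Since $|e^{r\mathcal L}\Phi|\le|E|\min\{1,e^{-r/t_0}\tilde\phi_{\min}^{-1/2}\}$,

$$\max|\Psi|\le C(1+\beta^*)n^{11}2^{n/s}. \tag{20}$$

**The comparison.** Let $\mathbf P$ be the Edwards–Sokal coupling [6] of $h_\beta$ and $\phi$. It gives mass $(e^\beta-1)^{|\omega|}/Z(\beta)$ to each pair $(\sigma,\omega)$ in which $\sigma$ is constant on the clusters of $\omega$. Given $\omega$, the cluster signs are independent and uniform. Given $\sigma$, each edge with equal end spins is present independently with probability $p$.

Let $\nu=gh_\beta$ have defect at most $\iota$, and put $\hat g(\omega)=\mathbf E[g(\sigma)\mid\omega]$. Detailed balance for $\tilde\phi$ gives

$$p\,\nu(U)-\tilde\phi(|\cdot|)=\phi(\hat g\,\Phi)=\sum_e\sum_{\omega\not\ni e}q_e(\omega)\phi(\omega)\,\big(\Psi(\omega+e)-\Psi(\omega)\big)\,B_e(\omega), \tag{21}$$

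where
$$B_e(\omega)=\hat g(\omega+e)\frac{w(\omega)}{w(\omega+e)}-\hat g(\omega).$$

Let $e=uv$. If $u$ and $v$ are connected in $\omega$, then $B_e=0$. Otherwise
$$\hat g(\omega+e)=\mathbf E[g(\sigma)(1+\sigma_u\sigma_v)\mid\omega]\le2\hat g(\omega),$$
so $B_e\le0$ if both clusters have size at least $s$. In the remaining case, one of the two clusters, say $S$, has $|S|<s$. Writing $\sigma^S$ for $\sigma$ reversed on $S$, we have
$$B_e(\omega)\le\mathbf E[g(\sigma)\sigma_u\sigma_v\mid\omega]\le\tfrac12\mathbf E\big[\,|g(\sigma)-g(\sigma^S)|\;\big|\;\omega\big].$$
As $\Psi$ is increasing, (21) is at most
$$|E|\max|\Psi|\sum_{0<|S|<s}\ \sum_\sigma\mathbf P(\sigma,\ S\text{ is a cluster})\,|g(\sigma)-g(\sigma^S)| .$$

Sum the Edwards–Sokal weights separately over the edges inside $S$ and the edges outside $S$. This shows that
$$\mathbf P(\sigma,\ S\text{ is a cluster})\le e^{\beta s^2}h_\beta(\sigma')$$
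for every $\sigma'$ that agrees with $\sigma$ off $S$. Now reverse the spins of $S$ one at a time in a fixed order. At each stage, the map from $\sigma$ to the current configuration is a bijection. So the inner sum is at most $e^{\beta s^2}D_\beta(\nu)$. There are at most $n^s$ sets $S$.

Differentiating $Z\Lambda=\sum_\omega(e^\beta-1)^{|\omega|}2^{k(\omega)}w(\omega)$ gives $\tilde\phi(|\cdot|)/p=\bar U+(\log\Lambda)'$. Divide (21) by $p$, and use (20) and the choice of $\iota$. The result is
$$U_\iota(\beta)-\bar U(\beta)\le(\log\Lambda)'(\beta)+\frac1{1+\beta^*}.$$
Since $1\le\Lambda\le2^{n/s}$, integration completes the proof. ∎

## 7. AN UPPER BOUND FOR $\mathrm{Gap}(Q\tilde PQ)$

In this section we prove Theorem 3, and constants may depend on $b_0$ and $L$. We use a test function that is unchanged by swaps. This device is familiar from Zheng [20] and from the slow-mixing proofs in [2, 19].

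**Lemma 12.** *For every ladder, every $\psi$-reversible $Q$ that only permutes the copies, and every nonconstant function $g$ on $\mathcal A$,*
$$\mathrm{Gap}(Q\tilde PQ)\le\frac{\sup_{\beta\ge0}\mathcal E_{T_\beta}(g)}{2\,\mathrm{Var}_{h_{\beta^*}}(g)} .$$

*Proof.* Let $f=\sum_ig(x_i)$. Then $Qf=f$, so
$$\mathcal E(f)=\mathcal E_{\tilde P}(f)=\frac1{2(N+1)}\sum_i\mathcal E_{T_i}(g).$$
Also $\mathrm{Var}_\psi(f)=\sum_i\mathrm{Var}_{h_i}(g)\ge\mathrm{Var}_{h_{\beta^*}}(g)$. ∎

Since the gap is at most 1, Theorem 3 is trivial when $d$ or $n/d$ is bounded. We assume that both are large.

**The graph.** Let $k=\lfloor n/(d+1)\rfloor-1$ and $q=\lceil1/(4\beta^*)\rceil$. Then
$$4q\le d,\qquad\tfrac14\le\beta^*q\le\tfrac14+L .$$
Take $k$ copies of $K_{d+1}$, and any $d$-regular graph on the remaining vertices. The latter exists because $nd$ is even, and it is connected because it has fewer than $2d+2$ vertices.

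Join clique $j$ to clique $j+1$ by $q$ switchings, for each $j<k$. Join clique $k$ to the remaining graph by one switching. Choose all the removed edges to be vertex-disjoint. The result is connected and $d$-regular.

Let $M_j$ be the sum of the spins in clique $j$, and let $s_j$ be its sign. When $M_j=0$, let $s_j$ be the spin of a fixed vertex of that clique which no switching touches. Put
$$A=\sum_{j<k}s_js_{j+1},\qquad\kappa(\beta)=\beta q\,m(\beta d/2)^2,\qquad\beta'=\beta^*/\sqrt{b_0},$$
with $m(\cdot)$ as in Section 5. The function $\kappa$ is nondecreasing, with $c\le\kappa(\beta^*)\le C$ and $\kappa(\beta')\le\kappa(\beta^*)/\sqrt{b_0}$. So there is a constant $\gamma>0$ such that
$$\tanh\kappa(\beta^*)-\tanh\kappa(\beta')\ge2\gamma .$$

We shall prove the following two claims:

$$h_\beta(|M_j|\le2)\le e^{-c\beta^*d^2}\qquad\text{for all }\beta\ge\beta'\text{ and }j\le k, \tag{22}$$

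$$h_\beta\Big(\Big|\frac A{k-1}-\tanh\kappa(\beta)\Big|\ge\gamma\Big)\le Ce^{-ck}\qquad\text{for all }\beta\le\beta^* . \tag{23}$$

To see that they imply the theorem, take
$$g=s_1\cdot\mathbf 1\{A\ge(k-1)(\tanh\kappa(\beta')+\gamma)\}.$$
This function is odd under reversal of all spins, so (23) gives $\mathrm{Var}_{h_{\beta^*}}(g)=h_{\beta^*}(g^2)\ge1/2$.

For $\beta\le\beta'$, (23) gives $\mathcal E_{T_\beta}(g)\le2h_\beta(g^2)\le Ce^{-ck}$. For $\beta\ge\beta'$, a flip can change $g$ only if it occurs in a clique $j$ with $|M_j|\le2$. So (22) gives $\mathcal E_{T_\beta}(g)\le2e^{-c\beta^*d^2}$. Lemma 12 then yields Theorem 3.

*Proof of Eq. (22).* On an isolated clique the weight of a configuration is proportional to $e^{\beta M^2/4}$. Let $\mathcal I(x)=x^2/2+O(x^4)$ be the relative entropy of a spin with mean $x$ with respect to a uniform spin. The Gibbs variational principle, applied to a product measure, gives
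$$2^{-(d+1)}\sum_\sigma e^{\beta M^2/4}\ge\exp\big(\beta(d+1)^2x^2/4-(d+1)\mathcal I(x)\big).$$
Since $\beta d/2\ge\sqrt{b_0}>1$, a small constant $x$ makes the right side at least $e^{c\beta d^2}$. Thus $|M|\le2$ has probability at most $e^{\beta-c\beta d^2}$ on an isolated clique.

In our graph, condition on all spins outside clique $j$. At most $2q$ edges of the clique have been removed, and at most $4q$ edges leave it. So probabilities change by a factor of at most $e^{6q\beta}\le e^{2\beta d}$. For large $d$ this proves (22).

*Proof of Eq. (23).* Let $\pi$ be the Ising measure at $\beta\le\beta^*$ on the graph before the switchings. Under $\pi$ the cliques are independent and the $s_j$ are uniform signs. Write $m=m(\beta d/2)$, $\kappa=\kappa(\beta)$, and $\tilde\sigma_u=s_j\sigma_u$ for $u$ in clique $j$.

By the law of large numbers for the mean-field model (Ellis [7]), $|M_j|/(d+1)-m\to0$ in probability as $d\to\infty$. The convergence is uniform in $\beta$, since Laplace's method applies along any sequence for which $\beta d/2$ converges in $[0,\infty]$. The variables $\tilde\sigma_u$ in a clique are exchangeable, apart from the one at the tie-breaking vertex. Hence a product of $r\le4$ of them, at distinct vertices touched by switchings, has mean $m^r+o(1)$ uniformly.

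The switchings between cliques $j$ and $j+1$ add to $\beta U$ the quantity
$$\frac\beta2\Big(s_js_{j+1}\sum_{uv\text{ added}}\tilde\sigma_u\tilde\sigma_v-\sum_{uv\text{ removed}}\tilde\sigma_u\tilde\sigma_v\Big)=\kappa(s_js_{j+1}-1)+r_j ,$$
where the equality defines $r_j$. Each sum runs over $2q$ disjoint edges. Since $\beta q\le C$, we have $|r_j|\le C$ and
$$\pi(r_j^2)\le C\beta^2\big(q(1-m^4)+o(q^2)\big)=o(1).$$
Here we used $\beta(1-m^2)\le2/d$, which holds because $b(1-m(b)^2)\le1$ for all $b$.

It follows that $h_\beta$ is proportional to $\pi e^{\kappa A+R}$, where $R=\sum_{j<k}r_j+O(1)$ and the $O(1)$ term comes from the final switching. Let $\pi'$ be proportional to $\pi e^{\kappa A}$. Both $h_\beta/\pi$ and $\pi'/\pi$ are at most $e^{Ck}$.

Under $\pi$, the $r_j$ with even $j$ are independent, and so are those with odd $j$. For any fixed $\lambda>0$, Cauchy–Schwarz therefore gives $\pi(e^{\lambda\sum_j|r_j|})\le2^k$ once $d$ is large. Put $\epsilon=\gamma^2/8$ and take $\lambda$ to be a large constant. Markov's inequality then shows that $\{|R|>\epsilon k\}$ has probability at most $e^{-k}$ under both $h_\beta$ and $\pi'$.

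In particular $\pi'(e^R)\ge e^{-\epsilon k}/2$, and so every event $\mathcal B$ satisfies
$$h_\beta(\mathcal B)\le2e^{2\epsilon k}\pi'(\mathcal B)+e^{-k}.$$
Under $\pi'$, the products $s_js_{j+1}$ are independent with mean $\tanh\kappa$. By Hoeffding's inequality, the event in (23) has $\pi'$-probability at most $2e^{-\gamma^2(k-1)/2}$. This proves (23), and with it Theorem 3. ∎
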